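# Non-Cooperative Rational Synthesis for Unrestricted Probabilistic Strategies and Büchi Objectives Is $\Sigma^1_3$-Complete

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how undecidable the non-cooperative rational synthesis problem (NCRSP) is in finite turn-based games with Boolean objectives. For unrestricted probabilistic strategies and Büchi or Muller objectives, NCRSP is $\Sigma^1_3$-complete, even on arenas without chance vertices and with a fixed (large) number of players. In one particular game of this kind, the system has a solution if and only if a non-constructible real exists. For terminal reachability objectives on stochastic arenas, NCRSP is $\Sigma^0_2$-complete for pure finite-state strategies, $\Sigma^1_1$-complete for finite-state strategies with real probabilities, and $\Sigma^1_2$-complete for pure and for unrestricted strategies. This answers a question of Koide, Takata and Seki. The first three of these four results also hold for Muller objectives.

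## 1. Introduction

In rational synthesis [5], [8], a system plays on a finite graph with several environment players. Each of them has an objective of her own, and they are expected to answer the system's strategy with a Nash equilibrium. The cooperative problem (CRSP) asks for one equilibrium that gives the system a required payoff. The non-cooperative problem (NCRSP) asks for a strategy of the system that earns this payoff in every equilibrium of the environment.

Without probabilities, NCRSP is well understood. Condurache et al. [2] showed, for instance, that it is PSPACE-complete for Büchi objectives. In stochastic games, Ummels and Wojtczak [13] proved CRSP undecidable. Koide, Takata and Seki [7] gave an algorithm for NCRSP with stationary strategies, and deduced from [13] that the variant NCRSP$_>$ with a strict threshold is undecidable. They left open whether NCRSP itself is decidable for terminal reachability (TR) objectives and pure finite-state, finite-state, pure or unrestricted strategies.

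This paper finds the exact degree of NCRSP for these four classes (Table 1).

**Table 1.** The class for which NCRSP on stochastic arenas is complete.

| Strategies | TR objectives | Büchi or Muller objectives |
|---|---|---|
| pure finite-state | $\Sigma^0_2$ | $\Sigma^0_2$ |
| finite-state (real probabilities) | $\Sigma^1_1$ | $\Sigma^1_1$ |
| pure | $\Sigma^1_2$ | $\Sigma^1_2$ |
| unrestricted | $\Sigma^1_2$ | $\Sigma^1_3$ |

The lower bounds hold for a fixed, large number of players and for every fixed rational threshold in $(0,1]$. They use games in which every strategy of the system admits an equilibrium. In the last row, no chance vertices are needed. So allowing the players to toss coins takes the problem of [2] from PSPACE to the third level of the analytical hierarchy.

At that level the answer can depend on the universe of sets. We construct a single finite Büchi game, with unrestricted strategies, in which the system has no solution if $V=L$ and has one if the continuum hypothesis fails. Every undecidable problem has instances that ZFC does not settle, but here the answer is changed by forcing. By Shoenfield's absoluteness theorem [6, Chap. 25], this cannot happen for any other entry of the table. We also show that CRSP for unrestricted strategies and Büchi objectives on stochastic arenas is $\Sigma^1_2$-complete, exactly one level below NCRSP.

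Our construction borrows two ideas from Ummels and Wojtczak. One is to fix conditional payoffs by giving players the option to quit, with two alternating teams of such players [13]. The other is to let a player toss the coins in place of nature [14], which they do in games with numerical rewards. We add three ingredients:

- A deviation that follows a play of probability zero provides one more quantifier over infinite sequences.
- A gadget makes the system itself supply the numerical value of quitting, so Boolean objectives suffice without nature.
- Another gadget lets the system make the constraints on an equilibrium strict.

Two lines of work on other models are related. Bruyère et al. [1] proved NCRSP $\Sigma^1_1$-hard when preferences between plays are arbitrary $\omega$-automatic relations. Finkel [3], [4] found questions about counter automata and two-tape automata whose answers depend on the model of set theory. We use the constructible reals in the same spirit.

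## 2. Basic Definitions

This section recalls the games and problems of [7] and the facts about definability that we need.

### 2.1 Games and Strategies

A *stochastic multiplayer game* (SMG) is played on a finite directed graph with vertex set $V$ and initial vertex $v_0$, in which every vertex has a successor. Player $0$ is the *system*, and the others are the *environment players*. Each vertex belongs to one player or to *nature*, who moves with given rational probabilities. An SMG without vertices of nature is *non-stochastic* (an NSMG). A vertex whose only edge is a self-loop is a *terminal*. Infinite paths from $v_0$ are *plays*, and finite ones are *histories*.

Player $i$ wins the plays in her objective $O_i$. A *TR* objective asks to reach a given set of terminals. A *Büchi* objective asks to visit a given set infinitely often. A *Muller* objective is a Boolean condition on the set of vertices visited infinitely often. Each of these classes contains the previous one.

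An *unrestricted* strategy assigns a distribution on the successors, with arbitrary real probabilities, to each history ending in a vertex of its owner. It is *pure* if it never randomizes. It is *finite-state* if the distribution depends only on the current vertex and on the state of a deterministic finite automaton reading the history.

A profile $\bar\sigma=(\sigma_i)_i$ induces a probability measure $\Pr$ on plays, and $\mathit{Pay}_i(\bar\sigma)=\Pr(O_i)$. A history is *on-path* if it has positive probability.

### 2.2 Rational Synthesis Problems

A profile is a *Nash equilibrium* if no player can raise her payoff by a unilateral deviation. It is a *0-fixed Nash equilibrium* (0NE) if no environment player can. Given an SMG and a rational $\mu$, CRSP asks for a Nash equilibrium with $\mathit{Pay}_0\ge\mu$, and NCRSP asks whether

$$\exists\sigma_0\ \forall\bar\sigma_{-0}.\ \bigl(\bar\sigma\text{ is a 0NE}\Rightarrow \mathit{Pay}_0(\bar\sigma)\ge\mu\bigr).$$

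Here $\bar\sigma_{-0}$ lists the strategies of the environment players. NCRSP$_>$ has $>$ in place of $\ge$.

A name such as Pure-Muller-NCRSP gives the class of all strategies in $\bar\sigma$ and the class of all objectives. Deviations are unrestricted, although restricting them to the class would change nothing. Indeed, the payoff of a deviation is an average of payoffs of pure deviations, and against finite-state strategies there is a pure finite-state best response.

### 2.3 The Analytical Hierarchy

Let $X,Y,Z$ range over $2^\omega=\{0,1\}^\omega$. A predicate is $\Sigma^1_k$ if it can be written with $k$ alternating quantifiers over $2^\omega$, starting with $\exists$, in front of an arithmetical formula. Its negation is then $\Pi^1_k$. A predicate is $\Sigma^0_2$ if it has the form $\exists a\,\forall b\,Q$ with $a,b\in\mathbb N$ and $Q$ decidable. Completeness refers to computable many-one reductions.

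Let $R$ be a set of triples of binary words. We write $R[X,Y,Z]$ if, for infinitely many $k$, the prefixes of length $k$ of $X,Y,Z$ form a triple in $R$. When $R$ ignores its third component, we write $R[X,Y]$. The following normal forms are classical (see [12, Chap. 16]).

**Proposition 1.**

(a) Every $\Sigma^1_2$ predicate of $(n,X)$ has the form $\exists Y\,\forall Z\,\neg R_n[X,Y,Z]$.

(b) Every $\Sigma^1_1$ predicate of $(n,X)$ has the form $\exists Y\,R_n[X,Y]$.

(c) Every $\Sigma^1_1$ predicate of $n$ has the form "the tree $\mathcal T_n\subseteq\mathbb N^*$ has an infinite branch".

Here $R_n$ and $\mathcal T_n$ are primitive recursive, uniformly in $n$.

A strategy is a countable family of reals, so it can be coded in $2^\omega$. The probability of an arithmetically defined set of plays is obtained from the probabilities of histories by finite sums and a bounded number of nested limits. Comparisons between such probabilities, including payoffs for Muller objectives, are therefore arithmetical in the codes.

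## 3. Unrestricted-NCRSP

In this section we define a machine whose runs are trees, and we turn it into a game whose equilibria describe these runs. The main theorem follows in Sect. 3.4. The game has a non-stochastic version and a stochastic version. The latter is needed in Sect. 4.

### 3.1 Linear Machines

A *linear machine* of dimension $d\ge3$ has finitely many states, some of which are *marked*. Each state has one or two *instructions*, numbered from 1, and the initial state has only one. An instruction $e$ consists of an integer row vector $g_e$ (the guard), an integer $d\times d$ matrix $A_e$, and two states $s_{e,0},s_{e,1}$.

A *run on* $(\xi,\eta)\in[0,1]^2$ labels every node $w\in\{0,1\}^*$ with a state $s_w$, an instruction $e_w$ of $s_w$, and a vector $u_w\in\mathbb R^d$. The root has the initial state and the vector $(1,\xi,\eta,0,\dots,0)$. For all $w$ and $j\in\{0,1\}$ we require

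$$g_{e_w}u_w\ge0,\qquad s_{wj}=s_{e_w,j},\qquad u_{wj}=A_{e_w}u_w .$$

The constant first coordinate makes affine guards and updates available, so the coordinates after the third can serve as counters. A zero test of a counter $n$ is a state with two instructions, guarded by $-n\ge0$ and $n-1\ge0$.

For a decidable set $R$ of triples, let $M_R$ be the machine that starts with an idle step and then repeats the following *stage* forever. We call its second and third coordinates $r$ and $r'$.

1. Choose a bit $x$, using a state with two instructions. Set $r:=2r-x$ and $r':=3r'-2x$. Check by guards that $r,r'\in[0,1]$.
2. Choose a bit $y$ in the same way. Set $r':=3r'-2y$ and check that $r'\in[0,1]$.
3. Execute an instruction whose two successor states remember the direction $z\in\{0,1\}$. (In every other instruction, the two successor states are equal.)
4. Append $x,y,z$ to three words stored in counters. Decide by a counter program whether this triple is in $R$, and pass through a marked state if and only if it is.

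A fixed number of counters suffices [11]. Hence $d$ and the finite list of guards and matrices can be chosen independently of $R$.

**Lemma 2.** $M_R$ has a run on $(\xi,\eta)$ if and only if there are $X,Y$ such that

$$\xi=\sum_{k\ge1}X_k2^{-k},\qquad \eta=\sum_{k\ge1}\bigl(2X_k3^{1-2k}+2Y_k3^{-2k}\bigr).$$

In such a run, the bits $x$ and $y$ spell $X$ and $Y$ on every branch. Every $Z$ is spelled by the bits $z$ on some branch.

*Proof.* The guards in steps 1 and 2 hold along a branch exactly when its bits $x,y$ satisfy the two equations. A real has at most one ternary expansion with digits in $\{0,2\}$, so all branches have the same bits $x,y$. The last claim follows from step 3. ∎

### 3.2 The Game of a Linear Machine

Fix a linear machine $M$. Choose a rational $\kappa\in(0,1/8]$ such that $\|\kappa A_ec\|_\infty\le1/4$ and $|\kappa g_ec|\le1$ for all $e$ and all $c\in[-1,1]^d$.

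The environment consists of a *gatekeeper*, a *chooser*, a *dealer*, several *watchers* and, in the non-stochastic version, several *referees*. The vertices store whatever finite data the description below requires.

**Regular terminals.** There is a *regular terminal* for every sign vector

$$b=(b^{0,0},b^{0,1},b^{1,0},b^{1,1},b^{\rm grd},b^{\rm ch},b^{\rm ini},b^{\rm mk}),$$

where $b^{f,j}\in\{-1,1\}^d$ and the last four entries lie in $\{-1,1\}$. (The entry $b^{\rm mk}$ is used only in Sect. 4.1.)

**Selectors.** A *selector* lets its owner pick an element of $\{-1,1\}^n$ or of $\{0,1\}$. In the non-stochastic version it is a single vertex. In the stochastic version the owner proposes an element, and nature accepts it with probability $1/2$ and otherwise asks again.

By randomizing, the owner can give the result any mean in the convex hull. In the stochastic version she can also do so with a pure strategy, by following binary expansions. The means obtained there by pure finite-state strategies are exactly the rational ones.

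**Floors.** A *floor* $(T,\theta)$ is a vertex labeled with a set $T$ of regular terminals and a rational $\theta\in(0,1]$. It belongs to the watcher of $T$, who either continues or takes an *exit*, described below. There is one watcher for each set $T$ that occurs. The floor *holds* at a history $h$ ending in it if $\Pr(\text{reach }T\mid h)\ge\theta$.

For a coordinate $b_i$ of $b$, the notation $\mathbb E b_i\ge t$ stands for the floor $(\{b_i=1\},(1+t)/2)$. The notation $\mathbb E b_i=t$ stands for this floor followed by $(\{b_i=-1\},(1-t)/2)$. Floors of level 0 are omitted, and vector equations are read coordinatewise.

**Cells.** For each state $s$, parity $f\in\{0,1\}$ and direction $j\in\{0,1\}$ there is a *cell* $(s,f,j)$, in which the play proceeds as follows.

1. The chooser picks an instruction $e$ of $s$. Let $i\in\{1,2\}$ be its number.
2. The play passes the floors
$$\mathbb E b^{\rm ch}=(-1)^i/3,\qquad \mathbb E b^{1-f,0}=\mathbb E b^{1-f,1}=0.\tag{A}$$
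3. A *fork* leads to the cell $(s_{e,0},1-f,0)$, to the cell $(s_{e,1},1-f,1)$, or on to step 4. In the non-stochastic version it belongs to the dealer. In the stochastic version it belongs to nature, with probabilities $1/4,1/4,1/2$.
4. The play passes the floor
$$\mathbb E b^{\rm grd}\ge0.\tag{B}$$
5. The dealer selects $c\in\{-1,1\}^d$.
6. The play passes the floors
$$\begin{gathered}\mathbb E b^{f,j}=c,\qquad \mathbb E b^{f,1-j}=0,\qquad \mathbb E b^{1-f,0}=\mathbb E b^{1-f,1}=-\kappa A_ec,\\ \mathbb E b^{\rm grd}=\kappa g_ec,\qquad \mathbb E b^{\rm ini}=-1,\qquad \mathbb E b^{\rm mk}=\begin{cases}1&\text{if $s$ is marked,}\\0&\text{otherwise.}\end{cases}\end{gathered}\tag{C}$$
7. The dealer selects a sign vector $b$, and the play ends in the terminal $b$.

Steps 4–7 form the *record* of the cell. (The mean of $c$ in the record will be a multiple of the machine's current vector.)

The *initial cell* is a separate copy of the cell with the initial state and $f=j=0$. It has three changes:

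- The floor $\mathbb E b^{\rm ini}\ge0$ is added to (A).
- In (C), $\mathbb E b^{\rm ini}=1$ replaces $\mathbb E b^{\rm ini}=-1$.
- In step 5, the system selects $\alpha\in\{0,1\}$, then the dealer selects $\beta\in\{0,1\}$, and $c=(1,\alpha,\beta,0,\dots,0)$.

Only one history leads into this selector of the system. So the mean of $\alpha$ depends on $\sigma_0$ alone. We call it the *input* $\xi(\sigma_0)$.

**Start and objectives.** At $v_0$ the gatekeeper moves either to a terminal *out* or to the initial cell. The system wins only at *out*. The gatekeeper wins at *out* and at all regular terminals. The chooser wins at the regular terminals with $b^{\rm ch}=1$, and the watcher of $T$ wins at those in $T$. Further winning terminals lie in the exits. The dealer's objective will be specified later.

**Exits.** In the stochastic version, the exit of a floor $(T,\theta)$ is a lottery of nature. Its watcher wins with probability $\theta$, and nobody else wins.

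In the non-stochastic version, let $N$ be a common denominator of all levels and write $\theta=a/N$. There are $N$ referees. The watcher first names a number $m\ge1$ by visiting a vertex with a self-loop $m$ times. If she stays there forever, nobody wins. Then the referees $1,\dots,N$ in turn *pass* or *challenge*, up to the first challenge.

- If all pass, the system picks $o\in\mathbb Z/N\mathbb Z$. The winners are the watcher and the referees $o+1,\dots,o+a$ modulo $N$.
- If referee $j$ challenges, the system answers yes or no.
  - After yes, the winners are the gatekeeper, all watchers and all referees.
  - After no, all referees except $j$ win. The gatekeeper then decides whether she and the watchers all win or all lose.

We call $\sigma_0$ *honest* if, in every exit, it picks $o$ uniformly and answers yes with probability $\theta(1-2^{-m})$. In the stochastic version every strategy counts as honest.

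For $M=M_R$, the levels and the sets $T$ come from a finite list that is independent of $R$. The number of players can thus be taken to be an absolute constant.

### 3.3 Equilibria and Runs

We first show that the system gains nothing by being dishonest in an exit.

**Lemma 3.** Consider the exit of a floor $(T,\theta)$, taken after a history $h$.

(a) If $\sigma_0$ is honest, the watcher can secure $\theta-\varepsilon$ in the exit for every $\varepsilon>0$. Moreover, in a 0NE containing $\sigma_0$ in which the exit is on-path, the gatekeeper almost surely loses there.

(b) For every $\sigma_0$, the environment has pure strategies in the exit of one of two kinds. A *punishment* holds the watcher to at most $\theta$, whatever she does. A *jackpot* makes the gatekeeper and all watchers win surely, and gives no referee a profitable deviation.

*Proof.* In the stochastic version, (a) is clear and the lottery is a punishment. Consider the non-stochastic version.

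(a) Naming $m$ secures $\theta(1-2^{-m})$ for the watcher. A referee who challenges gets exactly this amount. A referee who passes gets at least $\theta$, namely $1$ if a later referee challenges and $\theta$ otherwise. So no referee challenges on-path in a 0NE, and the gatekeeper loses.

(b) After $h$ and the number $m$, let $p_{m,j}$ be the probability that referee $j$ wins when all pass. Let $q_{m,j}$ be the probability of yes when $j$ challenges.

Suppose that $q_{m,j}\ge p_{m,j}$ for some $m,j$. Let the watcher name $m$, let only referee $j$ challenge, and let the gatekeeper decide to win. Referee $j$ does not gain by passing, and the other referees win surely. This is a jackpot.

Otherwise $q_{m,j}<p_{m,j}$ for all $m,j$. Since $\sum_jp_{m,j}=a$, for each $m$ there is a $j$ with $q_{m,j}<a/N=\theta$. Let that referee challenge, and let the gatekeeper decide to lose. This is a punishment. ∎

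**Lemma 4.** Let $\bar\sigma$ be a 0NE with $\sigma_0$ honest and $\mathit{Pay}_0(\bar\sigma)<1$. In the non-stochastic version, assume that no instruction changes the first coordinate. Then:

(i) The play almost surely ends in *out* or in a regular terminal. At on-path histories no exit is taken, all floors hold, and the chooser does not randomize.

(ii) For each $w\in\{0,1\}^*$, exactly one on-path history $h_w$ enters a cell after taking the directions $w$ at the forks. The states and instructions at these histories are those of a run on $(\xi(\sigma_0),\eta)$, for some $\eta$.

(iii) In the stochastic version, the conditional mean of $c$ in the record of $w$ (that is, of the cell entered by $h_w$) is $(4\kappa)^{|w|}u_w$.

*Proof.* (i) The gatekeeper can secure 1, so she wins almost surely. By Lemma 3(a), no exit is on-path, and the first claim follows. If a floor failed at an on-path history, its watcher would gain by taking the exit there. If the chooser gave positive probability to both instructions, they would pay her $1/3$ and $2/3$ by (A). She would then gain by always taking the second at that history.

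(ii) By (i) there is at most one $h_w$ for each $w$. It exists for the root, because $\mathit{Pay}_0(\bar\sigma)<1$. Define

$$Q_w=\sum_c\Pr(\text{the record of $w$ is reached and $c$ is selected there})\cdot c,$$

with $Q_w=0$ if $h_w$ does not exist. By (C), $b^{\rm ini}=-1$ almost surely outside the initial record. The floor $\mathbb E b^{\rm ini}\ge0$ therefore forces that record to have a probability $p>0$. So at the root,

$$Q_\epsilon=p\,(1,\xi(\sigma_0),\eta,0,\dots,0)$$

for some $\eta\in[0,1]$.

Suppose that $h_w$ exists, with parity $f$ and instruction $e$, and fix $j$. By (A), the integral of $b^{1-f,j}$ over the plays extending $h_w$ is 0. These plays fall into four groups.

- Those ending in the record of $w$ contribute $-\kappa A_eQ_w$, by (C).
- Those ending in the record of $wj$ contribute $Q_{wj}$, by (C) for parity $1-f$ and direction $j$.
- Those ending in the record of the other child contribute 0, again by (C).
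- Those entering the cell of a grandchild contribute 0, by (A) for that cell, whose parity is $f$.

Hence

$$Q_{wj}=\kappa A_eQ_w.\tag{1}$$

Put $u_w=Q_w/(p\kappa^{|w|})$, so that $u_{wj}=A_eu_w$. In the stochastic version $h_{wj}$ exists because nature owns the fork. In the non-stochastic version it exists because $u_{wj}$ has first coordinate 1 by induction, so that $Q_{wj}\ne0$. Finally, (B) and (C) give $g_eQ_w\ge0$. We have obtained a run.

(iii) In the stochastic version, the record of $w$ has probability $p\,4^{-|w|}$. ∎

**Lemma 5.** Let $\sigma_0$ be any strategy, and suppose that $M$ has a run on $(\xi(\sigma_0),\eta)$. Then $\sigma_0$ extends to a profile with $\mathit{Pay}_0=0$ in which no environment player, except possibly the dealer, has a profitable deviation. Whatever the dealer does, the cells visited follow a branch of the run. In the stochastic version the environment's strategies can be pure.

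*Proof.* We first describe a *nominal* behavior. The gatekeeper enters the initial cell, nobody exits, and the chooser picks $e_w$ at node $w$. The forks have probabilities $1/4,1/4,1/2$.

In the record of $w$, the dealer gives $c$ the mean $(4\kappa)^{|w|}u_w$, which lies in $[-1,1]^d$ by the choice of $\kappa$. In the initial cell she does this by giving $\beta$ the mean $\eta$. She then gives the coordinates of $b$ the means listed in (C). It remains to specify $b^{\rm ch}$. Let $t_w=\pm1/3$ be the value that (A) prescribes for $e_w$. The dealer gives $b^{\rm ch}$ the mean $2t_w-(t_{w0}+t_{w1})/2\in[-1,1]$.

All floors hold under this behavior. This is immediate for (C) and for the floor on $b^{\rm ini}$, and (B) is the guard of $e_w$. For (A), the mean of $b^{\rm ch}$ from node $w$ on telescopes to $t_w$. Also, $Q_w=\frac12\kappa^{|w|}u_w$ satisfies (1). So in the mean of $b^{1-f,j}$, the record of each node $w'$ at even distance below $w$ cancels against the record of $w'j$.

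We now change the behavior in three ways.

- At the first floor of a play whose exit has no punishment, the watcher exits and the jackpot is played.
- If a watcher exits at an earlier floor, she is punished.
- If the chooser departs from the run, nobody exits afterwards and the dealer always selects $b^{\rm ch}=-1$.

The system gets 0 and the gatekeeper gets 1. The chooser gets 0 after any departure. The referees move on-path only in jackpots, where they cannot gain.

Finally, consider the first departure of a watcher from her pure strategy. At or inside a jackpot, she already had payoff 1. At any other floor $(T,\theta)$, exiting gives her at most $\theta$. Continuing gives her at least $\theta$, because the floor holds nominally and jackpots only replace continuation payoffs by 1. So she cannot gain either. ∎

### 3.4 Unrestricted-Büchi-NCRSP

Each of our lower bounds produces a game and a set $K\subseteq[0,1]$ with the following property.

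> $(\dagger)$ If $\sigma_0$ is honest and $\xi(\sigma_0)\notin K$, then every 0NE containing $\sigma_0$ has $\mathit{Pay}_0=1$. If $\xi(\sigma_0)\in K$, then, whether or not $\sigma_0$ is honest, some 0NE containing $\sigma_0$ has $\mathit{Pay}_0=0$.

For every $\mu\in(0,1]$, the answer to NCRSP is then yes exactly when the strategy class allows an input outside $K$. The same is true of NCRSP$_>$ with $\mu\in[0,1)$. A yes is never vacuous, since any profile in which the gatekeeper moves to *out* is a 0NE.

**Theorem 6.** Unrestricted-Büchi-NCRSP and Unrestricted-Muller-NCRSP are $\Sigma^1_3$-complete. Hardness holds for NSMGs with a fixed number of players, in which one player has a Büchi objective and all others have TR objectives.

*Proof.* The problem asks whether there is $\sigma_0$ such that, for all $\bar\sigma_{-0}$, either $\mathit{Pay}_0(\bar\sigma)\ge\mu$ or some environment player has a profitable deviation. By Sect. 2.3 this is $\Sigma^1_3$.

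For the lower bound, take the non-stochastic game of $M_R$. Let the dealer win the plays that enter cells with marked states infinitely often. Put

$$B_R=\{X\mid\exists Y\,\forall Z\,\neg R[X,Y,Z]\},$$

and let $K$ be the set of reals with a binary expansion in $B_R$. By Lemma 2, $\xi\in K$ if and only if $M_R$ has a run on some $(\xi,\eta)$ in which every branch has only finitely many marked states. We check $(\dagger)$.

Let $\bar\sigma$ be a 0NE with $\sigma_0$ honest and $\mathit{Pay}_0(\bar\sigma)<1$, and take the run given by Lemma 4. The play terminates almost surely, so the dealer's payoff is 0. Suppose that some branch has infinitely many marked states, and let the dealer deviate by following it at every fork.

Every $h_w$ on this branch is on-path for $\bar\sigma$. So by Lemma 4(i), the chooser keeps following the run and no watcher exits. The dealer then wins with probability $1-\mathit{Pay}_0(\bar\sigma)>0$, a contradiction. Hence $\xi(\sigma_0)\in K$.

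Conversely, let $\xi(\sigma_0)\in K$, and apply Lemma 5 to a run in which every branch has only finitely many marked states. The dealer gets 0 whatever she does, so the profile is a 0NE. This proves $(\dagger)$.

Now let $S\subseteq\mathbb N$ be $\Sigma^1_3$, so that $n\in S\iff\exists X\,\neg P(n,X)$ for a $\Sigma^1_2$ predicate $P$. We may assume that $P$ reads only the bits of $X$ at odd positions. By Proposition 1(a), $P(n,X)$ is equivalent to $X\in B_{R_n}$.

If $n\notin S$, then $K=[0,1]$ for $R=R_n$. If $n\in S$, there is an $X\notin B_{R_n}$ that is not eventually constant. The real with expansion $X$ has no other expansion, so it lies outside $K$. Thus $n\in S$ exactly when the game of $M_{R_n}$ is a yes-instance. ∎

**Corollary 7.** There is an NSMG with Büchi objectives for which ZFC proves the following: the answer to Unrestricted-NCRSP with $\mu=1$ is yes if and only if a non-constructible real exists. In particular, if ZFC is consistent, it neither proves nor refutes that the answer is yes.

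*Proof.* Provably in ZFC, the constructible elements of $2^\omega$ form a $\Sigma^1_2$ set [6, Chap. 25]. So this set is $B_R$ for a specific primitive recursive $R$. Take the game of $M_R$ from Theorem 6. A non-constructible sequence is not eventually constant, so $K\ne[0,1]$ exactly when such a sequence exists. The proof of $(\dagger)$ is carried out in ZFC.

The answer is therefore no in $L$, and yes after a Cohen real is added. It is also yes whenever the continuum hypothesis fails, since there are at most $\aleph_1$ constructible reals. ∎

**Corollary 8.** Unrestricted-Büchi-CRSP and Unrestricted-Muller-CRSP on SMGs are $\Sigma^1_2$-complete.

*Proof.* Being a Nash equilibrium is $\Pi^1_1$, which gives the upper bound.

For hardness, modify the game of Theorem 6. Use nature's lotteries as exits, give the selector of $\alpha$ to the dealer, and start in the initial cell. Remove the system and the referees, and let the gatekeeper, who now owns no vertex, be player 0. Put $\mu=1$.

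The proof of Lemma 4 used the first move only to show that the initial cell is reached and that the gatekeeper wins almost surely. Both facts hold in an equilibrium meeting the threshold. So the proofs of Lemmas 4 and 5 and of $(\dagger)$ apply, with $\xi$ the mean of $\alpha$. The required equilibrium exists exactly when $B_R\ne\emptyset$, which is $\Sigma^1_2$-hard by Proposition 1(a). ∎

## 4. NCRSP for Other Objectives and Strategies

Theorem 6 needs both a Büchi objective and a dealer who randomizes. This section shows that giving up either one lowers the degree by exactly one level. It then treats finite-state strategies.

### 4.1 TR-NCRSP

**Theorem 9.** Unrestricted-TR-NCRSP and Pure-TR-NCRSP are $\Sigma^1_2$-complete. Hardness holds for a fixed number of players, and in the unrestricted case for NSMGs.

*Proof.* Suppose that a player with a TR objective has a profitable deviation. Then for some $n$, a pure strategy for the first $n$ steps reaches her target within $n$ steps with a probability above her current payoff. The converse is clear. So being a 0NE is arithmetical, and both problems are in $\Sigma^1_2$.

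For hardness, let $R$ ignore its third component. Take the game of $M_R$, non-stochastic in the unrestricted case and stochastic in the pure case. Give the dealer the empty objective. Add a new player, the *bidder*, and extend every record as follows after $b$ is selected.

> The bidder names a number $m\ge1$. The system then selects whether to make a *charge*. If it does, the dealer selects whether the bidder or a *fund* pays.

A regular terminal now consists of $b$ and one of these three outcomes. The old floors and objectives refer only to $b$. The bidder wins at the regular terminals where she does not pay. Let $T^*$ be the set of regular terminals where $b^{\rm mk}=1$ and the fund does not pay. We add the floor $(T^*,1/2)$ to (A) in every cell.

An honest strategy must now also charge with probability $2^{-m}$. Lemma 4 holds with the same proof. So does Lemma 5, provided that the new floors hold nominally and the bidder cannot gain.

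Let $K$ be the set of reals with a binary expansion $X$ such that $\exists Y\,R[X,Y]$. By Lemma 2, $\xi\in K$ if and only if $M_R$ has a run on some $(\xi,\eta)$ with a marked state at or below every node. We check $(\dagger)$.

Consider a 0NE with $\sigma_0$ honest and $\mathit{Pay}_0<1$. Whenever the bidder is reached on-path, she can secure $1-2^{-m}$ for every $m$. So she almost surely does not pay. A charge has positive probability, so the fund pays with positive probability after every on-path selection of $b$.

Suppose that no marked state occurs at or below some node $w$. Then (C) gives $\Pr(b^{\rm mk}=1\mid h_w)=1/2$, and hence $\Pr(T^*\mid h_w)<1/2$. This violates the new floor. So $\xi(\sigma_0)\in K$.

Conversely, let $\sigma_0$ be arbitrary with $\xi(\sigma_0)\in K$, and take a run with a marked state at or below every node. Under the nominal behavior,

$$\delta_w=\Pr(b^{\rm mk}=1\mid h_w)-\tfrac12>0\qquad\text{for all }w.$$

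Fix a history that reaches the bidder in the record of $w$. Let $\gamma_m$ be the probability of a charge after the number $m$, and let $\gamma=\inf_m\gamma_m$. The bidder names an $m$ such that $\gamma_m-\gamma\le\delta_{w'}$ for every prefix $w'$ of $w$. After a charge, the dealer makes her pay with probability $\gamma/\gamma_m$. If she names another number, she pays every charge.

The bidder gets $1-\gamma$, and no deviation gives her more. The fund pays with probability $\gamma_m-\gamma$. For any node $w'$, this is at most $\delta_{w'}$ in every record at or below $w'$. So the new floors hold, and $(\dagger)$ follows.

The reduction now ends as in Theorem 6, with $S$ in $\Sigma^1_2$ and Proposition 1(b) in place of 1(a). ∎

### 4.2 Pure-Muller-NCRSP

A deviation from a pure strategy is noticed at once and can be punished. The difficulty is that an optimal punishment need not exist. We describe when it does, using the determinacy theorem of Martin [10] and Maitra and Sudderth [9] (see also [13]).

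**Proposition 10.** A turn-based zero-sum stochastic game on a countable, finitely branching graph with a Borel objective has a value. Both sides have pure $\varepsilon$-optimal strategies for every $\varepsilon>0$.

Fix a pure $\sigma_0$ and an environment player $i$. Consider the zero-sum game on the histories consistent with $\sigma_0$. Max is player $i$, with objective $O_i$, and Min is the coalition of the other environment players. Moves of nature and of the system count as chance moves.

Let $\mathit{val}_i(h)$ be the value at $h$. Let $D_i$ be the set of histories from which Min has no optimal pure strategy. We drop the index $i$ when it is clear.

Call a move of Max or Min a *slip* if it changes $\mathit{val}$. For a set $H$ of histories, let $\mathcal E_H$ be the event that, from the starting history on, one of the following happens.

1. Before any slip of Max, a history in $H$ is reached or Min slips.
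2. Nobody ever slips, the play is in $O_i$, and $\mathit{val}$ does not tend to 1 along it.

Let $\Phi(H)$ be the set of histories from which $\mathcal E_H$ has positive value for Max. The operator $\Phi$ is monotone, and $H\subseteq\Phi(H)$. The next proof uses the familiar technique of restarting a nearly optimal strategy.

**Lemma 11.** $D$ is the least fixed point of $\Phi$.

*Proof.* We first show that $\Phi(D)\subseteq D$. Let $\pi$ be an optimal pure strategy of Min from $h\notin D$. Let $u(h')$ be the supremum of Max's payoffs against $\pi$ from $h'$. Then $u\ge\mathit{val}$, with equality at $h$.

Equality is preserved by chance moves, where both functions take averages. It is also preserved by moves of $\pi$ and by non-slips of Max, because along these $u$ does not increase and $\mathit{val}$ does not decrease. Thus, until Max slips, $\pi$ remains optimal and does not slip. So case 1 of $\mathcal E_D$ never occurs.

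On plays without slips, the conditional probability of $O_i$ is at most $\mathit{val}$. By Lévy's zero-one law, it tends to 1 on almost every play in $O_i$. So case 2 has probability 0, and $h\notin\Phi(D)$.

Now let $H$ be any fixed point and $h\notin H$. We show that $h\notin D$. From every $h'\notin H$, Min has a pure strategy $\pi_{h'}$ that holds the probability of $\mathcal E_H$ to at most $1/4$. A chance move or a non-slip of Max cannot lead from $h'$ into $H$, since then $h'$ would be in $\Phi(H)$.

Min starts with $\pi_h$. Suppose that at the current history $h'$, Max could achieve $\mathcal E_H$ with conditional probability above $1/2$ against her current strategy. Then Min restarts with $\pi_{h'}$. As a result she never slips or moves into $H$, for just before such a move that probability would be 1. If Max slips at a history $h'$, Min instead switches for good to a pure strategy that holds him to $\mathit{val}(h')$. Such a strategy exists because the value has strictly decreased.

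Fix a strategy of Max. After each restart, another one has probability at most $1/2$, since otherwise Max could exceed $1/4$. So almost surely there are finitely many restarts. On a play without slips, the conditional probability of $\mathcal E_H$ under the last strategy adopted stays at most $1/2$. Lévy's law, applied to each of the countably many $\pi_{h'}$, shows that case 2 has probability 0.

The process $\mathit{val}$, frozen just before the first slip of Max, is a bounded martingale. Its limit is 1 on almost every play in $O_i$ without slips. After a slip, the limit bounds the conditional probability of $O_i$. Hence $\Pr(O_i)\le\mathit{val}(h)$, and Min's strategy is optimal. ∎

**Theorem 12.** Pure-Büchi-NCRSP and Pure-Muller-NCRSP are $\Sigma^1_2$-complete.

*Proof.* Hardness follows from Theorem 9. For the upper bound, consider the following condition on a pure profile.

> $(*)$ For every environment player $i$, every on-path history $h$ at which $i$ moves, and every successor $v$ that she does not choose, $\Pr(O_i\mid h)\ge\mathit{val}_i(hv)$. The inequality is strict if $hv\in D_i$.

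This says exactly that, from each such $hv$, the other environment players can hold $i$ to $\Pr(O_i\mid h)$ by pure strategies. So every pure 0NE satisfies $(*)$. Conversely, a pure profile satisfying $(*)$ becomes a 0NE with the same payoffs once these punishments are installed in the pairwise disjoint subtrees at the histories $hv$. We may therefore replace "0NE" by $(*)$ in the definition of NCRSP.

Together with $\sigma_0$, we existentially quantify over the following countable data for each $i$:

- a function $\mathit{val}_i$ and, for every history and every rational $\varepsilon>0$, strategies of Max and Min that guarantee this value up to $\varepsilon$;
- a set $D_i'$ of histories, with a well-ordering $\prec$;
- for each $h\in D'_i$, a rational $\delta>0$ and a strategy of Max from $h$ that guarantees probability at least $\delta$ for $\mathcal E_{\{h'\mid h'\prec h\}}$.

Correctness of the data is $\Pi^1_1$. Correct data give the true values. By Lemma 11 and induction along $\prec$, they also satisfy $D'_i\subseteq D_i$. Correct data with $D'_i=D_i$ exist: order the histories first by the stage at which they enter the transfinite iteration of $\Phi$, and then by a fixed enumeration.

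Now consider the statement that there are a pure $\sigma_0$ and correct data such that every pure $\bar\sigma_{-0}$ satisfying $(*)$ for the sets $D'_i$ has $\mathit{Pay}_0\ge\mu$. This statement is $\Sigma^1_2$. It holds for a yes-instance, with $D'_i=D_i$. It also implies that the answer is yes, because shrinking $D_i$ only weakens $(*)$. ∎

### 4.3 Finite-State-NCRSP

The upper bounds rest on the following fact, from the proofs of [13, Theorem 4.5] and [7, Theorem 3].

**Proposition 13.** Given an SMG with Muller objectives and a rational $\mu$, one can compute first-order formulas over the ordered field of reals expressing "$\bar\sigma$ is a 0NE" and "$\mathit{Pay}_0(\bar\sigma)\ge\mu$". Their free variables are the transition probabilities of a stationary (memoryless) profile $\bar\sigma$.

**Theorem 14.** For TR, Büchi or Muller objectives on SMGs, NCRSP is $\Sigma^1_1$-complete for finite-state strategies and $\Sigma^0_2$-complete for pure finite-state strategies. Hardness holds for a fixed number of players.

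*Proof.* Once the memory automata are fixed, the strategies are stationary in the product of the arena with these automata. By Proposition 13 and Tarski's quantifier elimination, the implication in the definition of NCRSP is decidable for a given pure finite-state profile. This gives the bound $\Sigma^0_2$.

For finite-state strategies, eliminate the quantifiers over the environment's probabilities. The problem then asks for a memory automaton and finitely many reals that satisfy a computable sequence of quantifier-free conditions, one for each choice of the environment's automata. This is $\Sigma^1_1$.

For hardness, let $\mathcal T\subseteq\mathbb N^*$ be a nonempty decidable tree. Let $P$ be the set of finite prefixes of the sequences

$$1\,0^{n_1+1}\,1\,0^{n_2+1}\,1\cdots0^{n_k+1}\,1\,0^\omega,\qquad(n_1,\dots,n_k)\in\mathcal T,\ k\ge0 .$$

Let $R$ consist of the triples whose first component is not in $P$. Modify $M_R$ so that every marked state has a single instruction, with $g=0$, $A=0$ and both successors equal to that state. Take the stochastic game of this machine, with the empty objective for the dealer.

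Let $K$ be the set of reals having a binary expansion with a prefix outside $P$. We check $(\dagger)$ for both strategy classes.

Consider a finite-state 0NE with $\mathit{Pay}_0<1$. The conditional mean of $c$ in a record takes only finitely many values. By Lemma 4(iii), its first coordinate is $(4\kappa)^{|w|}$ until a marked state has been passed. Since $4\kappa<1$, a marked state is reached, say in stage $k$. The word $x_1\cdots x_k$ chosen up to then is outside $P$. By the guards on $r$, it is a prefix of a binary expansion of $\xi(\sigma_0)$. So $\xi(\sigma_0)\in K$.

Conversely, let $x_1\cdots x_k$ be the shortest prefix outside $P$ of some expansion of $\xi(\sigma_0)$. Put $\eta=\sum_{l\le k}2x_l3^{1-2l}$. There is a run on $(\xi(\sigma_0),\eta)$ in which every branch reaches a marked state in stage $k$. By König's lemma, beyond some depth all states are marked and all vectors are zero.

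The profile of Lemma 5 then needs only finitely many different means at the selectors, and can be taken finite-state. If $\sigma_0$ is pure finite-state, then $\xi(\sigma_0)$ is rational, and so are all these means. The profile can then be taken pure finite-state. This proves $(\dagger)$.

It remains to identify the reals outside $K$. A sequence with all prefixes in $P$ starts with 1 and does not contain $11$. If it has finitely many 1s, its real has a second expansion ending in $1^\omega$, and so lies in $K$. Hence the reals outside $K$ are exactly those with an expansion $1\,0^{n_1+1}\,1\,0^{n_2+1}\cdots$, where $n_1n_2\cdots$ is an infinite branch of $\mathcal T$.

Finite-state strategies allow every input in $[0,1]$. So the answer is yes exactly when $\mathcal T$ has an infinite branch, which is $\Sigma^1_1$-hard by Proposition 1(c).

Pure finite-state strategies allow exactly the rational inputs. So the answer is yes exactly when $\mathcal T$ has an eventually periodic branch. Given a sentence $\exists a\,\forall b\,Q(a,b)$ with $Q$ decidable, let $\mathcal T$ consist of the root and the nodes $a0^l$ such that $Q(a,b)$ holds for all $b<l$. This tree has such a branch exactly when the sentence is true, which gives $\Sigma^0_2$-hardness. ∎

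## 5. Conclusion

We have located NCRSP in the arithmetical and analytical hierarchies for the four strategy classes left open in [7]. Section 3 showed that the problem is $\Sigma^1_3$-complete for unrestricted strategies and Büchi objectives, even without nature, and that the answer for one game can be changed by forcing. Section 4 gave the remaining entries of Table 1. For Büchi or Muller objectives on stochastic arenas, the four classes have four different degrees.

Our reductions use a constant but large number of players, and we do not know the least number for which each bound holds. The lower bounds for finite-state strategies use vertices of nature, and the degree of Finite-State-NCRSP on NSMGs is not determined here. It would also be interesting to know whether subgame perfect equilibria lead to the same degrees.
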